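# The Graph Neural Tangent Kernel Matrix in $n^{2+o(1)}$ Time via Branching Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph neural tangent kernel (GNTK) replaces the training of a wide graph neural network by kernel regression. The price is the kernel matrix. For $n$ graphs with $N$ nodes each, Jiang, Man, Song, Yu and Zhuo reduced its construction time from $O(n^2N^4)$ to $o(n^2N^3)$, with a guarantee for one-layer networks under assumptions on the data. Their algorithm still spends $\Omega(N^2)$ time per entry. We show that a graph with nonnegative features can be mapped to a vector of dimension $O(\epsilon^{-2}\log n)$, so that inner products give all entries of the depth-$D$ ReLU GNTK to relative error $\epsilon$. For mean aggregation and unit features in $\mathbb R^d$, computing the vector takes time $\mathrm{poly}(d,D,1/\epsilon,\log n)$, however large the graph is. Other aggregation rules need an additional preprocessing step that is linear in the graph size and independent of $\epsilon$. After that step, the whole matrix takes time $n^{2+o(1)}$, even when $d$, $D$ and $1/\epsilon$ are small powers of $n$. This matches the size of the output. We also show that a size-independent algorithm must pay polynomially in $D$ and $1/\epsilon$.

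## 1 Introduction

Graph neural networks (GNNs) are a standard tool for learning from molecules, social networks and other relational data. Du et al. [DHS+19] computed the tangent kernel of an infinitely wide GNN, the GNTK, and showed that it competes with trained networks. To compare two graphs, however, the GNTK follows a recursion over all pairs of their nodes through all layers.

Jiang et al. [JMS+22] identified this recursion as the bottleneck of GNTK regression. They wrote the aggregation step as two matrix products and sketched both, which lowers the time for $n$ graphs on $N$ nodes from $O(n^2N^4)$ to $o(n^2N^3)$. Two limitations remain. First, the algorithm forms an $N\times N$ matrix for every pair of graphs, so it needs $\Omega(n^2N^2)$ time to output $n^2$ numbers. Second, its generalization guarantee covers one layer and requires data-dependent conditions on the sketch sizes.

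This leads to the following question.

> *Can the kernel matrix of a deep GNTK be approximated in about the time needed to write it down?*

We answer it affirmatively, by embedding each graph separately while looking at only a few of its nodes. There are two steps. 1) We estimate the norm of any hidden node representation from polynomially many random walks. 2) Given these norms, we build random features from a branching process whose shape is shared by all graphs. The natural process has features of infinite variance. We repair it at a constant-factor cost each time the depth doubles.

Our contributions are as follows, where $D$ is the total number of layers.

- We embed graphs into $O(\epsilon^{-2}\log n)$ dimensions and preserve every GNTK entry up to a factor $1\pm\epsilon$. The time per graph is polynomial in $D$ and $1/\epsilon$. The graph size enters only through an additive linear term, which disappears for mean aggregation with unit features (Theorem 5.2).
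- We obtain the kernel matrix in time $n^{2+o(1)}$ plus that linear term (Corollary 5.3). We also prove a generalization bound at every depth (Theorem 5.9).
- We show that size-independent algorithms need $\Omega(D^2/\epsilon^2)$ probes per graph, that none exists for sum aggregation, and that our dimension is optimal up to a factor $\log(1/\epsilon)$ (Theorem 5.10).

We assume nonnegative input features, as the guarantee of [JMS+22] does. The degree of our polynomial is a large absolute constant, and we make no claim about practical speed.

## 2 Related work

**Sketching.** Kar and Karnick [KK12] obtain random features by sampling a term of a power series. Daniely et al. [DFGS17] do this recursively for compositional kernels, and their branching construction is our starting point. Their kernels remain normalized from layer to layer. Graph aggregation does not preserve normalization, which is the main difficulty here. We compress tensor products with the tree-shaped sketch of Ahle et al. [AKK+20].

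**Graph neural network (GNN).** Sato et al. [SYK22] show that neighbor sampling approximates a node embedding of an $L$-layer GNN with roughly $\epsilon^{-2L}$ queries. This is independent of the graph size but exponential in depth. Niu et al. [NAC25] show that common sampling schemes change the infinite-width kernel. Our norm estimator adapts the multilevel Picard method [HJK+20], which was applied to iterated nested expectations in [BJK20].

**Neural tangent kernel (NTK).** The NTK is due to [JGH18], and its ReLU form uses the arc-cosine kernels of [CS09]. The closest embedding result is that of Zandieh et al. [ZHA+21], who sketch the convolutional NTK in time linear in the number of pixels. Their sketch processes every pixel, and a polynomial in the depth and $1/\epsilon$ multiplies the input size. The $O(1/t)$ decay of angles after $t$ ReLU layers is known for fully connected networks [HDR19]. We check that it survives aggregation.

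**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|X\|_{L^2}=(\mathbb E X^2)^{1/2}$. The symbols $\otimes,\oplus,\odot$ denote the tensor product, direct sum and entrywise product. Scalar functions and inequalities apply to matrices entrywise. Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute.

## 3 Preliminaries

A graph has at most $N$ nodes and an edge set $E$. Each node $u$ carries a feature $h_u\in\mathbb R_+^d$. The network of [DHS+19, JMS+22] has $L$ levels. Each level consists of an Aggregate operation $x_u\mapsto c_u\sum_{u'\in\mathcal N(u)\cup\{u\}}x_{u'}$ and a Combine operation with $R$ ReLU layers, scaled by $c_\phi=2$. The ReadOut operation sums over the nodes.

Put $D=LR$. For $t\in[D]$, let $B_t$ be the matrix of the Aggregate operation if layer $t$ is the first of its level, and let $B_t=I$ otherwise. We consider two settings.

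- **Setting A (general aggregation).** The scalings $c_u\ge0$ are arbitrary. This includes sum aggregation.
- **Setting B (mean aggregation).** Here $c_u=1/(\deg u+1)$ and $\|h_u\|=1$, as with one-hot labels. The algorithm knows the number of nodes. A *probe* returns the degree, the $j$-th neighbor or the feature of a node.

Real arithmetic, elementary functions and draws from standard scalar distributions take unit time.

**Fast matrix multiplication.** Let $\mathcal T_{\rm mat}(a,b,c)$ be the time to multiply an $a\times b$ matrix by a $b\times c$ matrix. Coppersmith [Cop82] proved that $\mathcal T_{\rm mat}(n,m,n)=n^{2+o(1)}$ for $m\le n^{0.17}$.

**The arc-cosine function.** Let
$$\kappa(x)=\tfrac1\pi\big(\sqrt{1-x^2}+x(\pi-\arccos x)\big),\qquad \kappa'(x)=1-\tfrac1\pi\arccos x .$$
The series of $\arcsin$ gives $\kappa(x)=\sum_{k\ge0}\gamma_kx^k$ on $[-1,1]$, where
$$\gamma_k\ge0,\qquad \sum_k\gamma_k=\sum_kk\gamma_k=1,\qquad \gamma_k=O(k^{-5/2}).$$
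For $\theta\in[0,\pi/2]$ we have $\kappa(\cos\theta)-\cos\theta=\frac1\pi\int_0^\theta y\sin y\,dy$. Therefore
$$\frac{\theta^2\sin\theta}{3\pi}\le\kappa(\cos\theta)-\cos\theta\le\frac{\theta^3}{3\pi}.\tag{1}$$

## 4 Graph Neural Tangent Kernel Revisited

Index all matrices by the nodes of the disjoint union of the input graphs. Let $\bar h_u=\sum_{u'}B_1(u,u')h_{u'}$, $\Sigma_1(u,v)=\langle\bar h_u,\bar h_v\rangle$ and $\Theta_0(u,v)=\langle h_u,h_v\rangle$. With its Gaussian integrals evaluated, the recursion of [DHS+19] reads
$$\rho_t(u,v)=\frac{\Sigma_t(u,v)}{\sqrt{\Sigma_t(u,u)\Sigma_t(v,v)}},\qquad \Sigma_t^+(u,v)=\sqrt{\Sigma_t(u,u)\Sigma_t(v,v)}\;\kappa(\rho_t(u,v)),$$
$$\Sigma_{t+1}=B_{t+1}\Sigma_t^+B_{t+1}^\top,\qquad \Theta_t=(B_t\Theta_{t-1}B_t^\top)\odot\kappa'(\rho_t)+\Sigma_t^+ .$$
The kernel is $\mathsf K(G,H)=\sum_{u\in G,v\in H}\Theta_D(u,v)$.

**Theorem 4.1 (Running time of [JMS+22]).** *With sketch size $b$, their approximate kernel matrix is computed in time*
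$$O(n^2)\cdot\big(\mathcal T_{\rm mat}(N,N,d)+L\,\mathcal T_{\rm mat}(N,N,b)+LR\,N^2\big).$$

**Aggregate operation as a random walk.** Fix weights with $\|\bar h_u\|\le w_1(u)\le\sqrt2\|\bar h_u\|$, and let $w_t=B_tw_{t-1}$ for $t\ge2$. If $w_t(u)=0$, then by induction row $u$ of $\Sigma_t$, $\Sigma_t^+$ and $\Theta_t$ vanishes, and we delete $u$ from layer $t$. Define
$$P_t(u,u')=\frac{B_t(u,u')w_{t-1}(u')}{w_t(u)},\quad M_t(u,v)=\frac{\Sigma_t(u,v)}{w_t(u)w_t(v)},\quad \sigma_t(u)=\sqrt{M_t(u,u)},\quad z_u=\frac{\bar h_u}{w_1(u)}.$$
The matrices $P_2,\dots,P_D$ are stochastic. A *walk* from $(t,u)$ is a sequence $u_t=u,u_{t-1},\dots,u_1$ with $u_{s-1}\sim P_s(u_s,\cdot)$. For independent walks from $(t+1,u)$ and $(t+1,v)$,
$$M_{t+1}(u,v)=\mathbb E\big[\sigma_t(u_t)\sigma_t(v_t)\,\kappa(\rho_t(u_t,v_t))\big].\tag{2}$$

**ReadOut operation.** Let $W_G=\sum_{u\in G}w_D(u)$. If $W_G=0$, all kernel values of $G$ vanish and we map $G$ to the zero vector. Otherwise, a *walk in $G$* starts in layer $D$ at node $u$ with probability $w_D(u)/W_G$. Unrolling the recursion for $\Theta_D$ gives $\mathsf K(G,H)=(D+1)W_GW_H\,\bar K(G,H)$, where
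$$\bar K(G,H)=\frac1{D+1}\sum_{s=0}^D\mathbb E\Big[V_s\prod_{t=s+1}^D\kappa'(\rho_t(u_t,v_t))\Big].\tag{3}$$
Here the expectation is over independent walks in $G$ and $H$, $V_0=M_1(u_1,v_1)$, and $V_s=\sigma_s(u_s)\sigma_s(v_s)\kappa(\rho_s(u_s,v_s))$ for $s\ge1$.

**Normalized recursion.** Let $Q_{t+1}(u,\cdot)$ be the distribution proportional to $P_{t+1}(u,\cdot)\sigma_t(\cdot)$. Let $\tau_{t+1}(u)=(P_{t+1}\sigma_t)(u)/\sigma_{t+1}(u)$ and $T_{t+1}=\mathrm{diag}(\tau_{t+1})Q_{t+1}$. Then (2) becomes
$$\rho_{t+1}=T_{t+1}\,\kappa(\rho_t)\,T_{t+1}^\top.\tag{4}$$
The factor $\tau$ measures how much averaging shortens the hidden vectors. For $s\le t$ put
$$\Pi_{s,t}(u)=\mathbb E\prod_{j=s+1}^t\tau_j(u_j)^3,$$
where now $u_t=u$ and $u_{j-1}\sim Q_j(u_j,\cdot)$.

**Lemma 4.2 (Geometry).** *Let $\alpha_1=\pi/2$ and $\alpha_{t+1}=\arccos\kappa(\cos\alpha_t)$. Then:*

1. *$\rho_t\ge\cos\alpha_t$ and $\alpha_t\le3\pi/(t+5)$.*
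2. *$1/(2\pi)\le\sigma_t^2\le1$ and $1/(16\pi^2)\le\bar K\le1$.*
3. *$1\le\tau_t\le(\cos\alpha_t)^{-1/2}$ for $t\ge2$, and $1\le\Pi_{s,t}\le1+C_1/s^2$ for an absolute constant $C_1\ge1$.*

The last bound says that all layers above $s$ together obey the same $O(s^{-2})$ estimate as a single layer.

**Lemma 4.3 (Access).** *Let $\beta=1$ in Setting A and $\beta=2\sqrt d$ in Setting B. In Setting A, allow $O((d+L)(N+|E|))$ preprocessing time per graph. For a suitable $w_1$, each of the following takes expected time $d\cdot\mathrm{poly}(\beta D)$:*

- *drawing a walk from $(t,u)$, or a walk in $G$;*
- *drawing a vector $Z_u$ with $\mathbb EZ_u=z_u$ and $\mathbb E\|Z_u\|^3\le\beta^3$.*

*Moreover, $W_G$ can be estimated within a factor $1\pm\epsilon$, with probability $1-\delta$, in time $\mathrm{poly}(\beta D/\epsilon)\log(1/\delta)$.*

## 5 Approximate GNTK via branching features

Our features use two kinds of randomness. The first is shared by all graphs and selects a finite-dimensional space. The second is private and selects which nodes to read.

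**Definition 5.1 (Sampler).** A *sampler* has a random *seed* $\omega$, which determines a Euclidean space. On an argument $u$ it returns a vector $\hat f_\omega(u)$ in that space, using fresh *private* randomness at every evaluation. Put $f_\omega(u)=\mathbb E[\hat f_\omega(u)\mid\omega]$. The *kernel* of the sampler is $\mathbb E\langle f_\omega(u),f_\omega(v)\rangle$. Its *moment* at $u$ is $\mathbb E\|\hat f_\omega(u)\|^3$.

Each of our seeds describes a finite formula, and its distribution does not depend on the graphs. A leaf returns a scalar or a vector in $\mathbb R^d$. An inner gate does one of three things:

- it takes the tensor product or direct sum of its two children;
- it averages several evaluations of its only child;
- it evaluates its only child at a random argument and multiplies the result by a random scalar.

The *size* of a seed is the number of gate evaluations caused by one evaluation of the root. The *cost* of a sampler is its expected size. The tensor product of independent samplers has as its kernel the product of their kernels, and as its moment the product of their moments.

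### 5.1 Running time analysis

**Theorem 5.2 (Main theorem).** *There is an absolute constant $C$ with the following property. For all $n,d,L,R$ and $\epsilon,\delta\in(0,1/2)$ there is a randomized map $\Psi$ from graphs to $\mathbb R^m$, where $m=O(\epsilon^{-2}\log(n/\delta))$, such that for any graphs $G_1,\dots,G_n$, with probability at least $1-\delta$,*
$$\big|\langle\Psi(G_i),\Psi(G_j)\rangle-\mathsf K(G_i,G_j)\big|\le\epsilon\,\mathsf K(G_i,G_j)\qquad\text{for all }i,j\in[n].$$
*The vector $\Psi(G)$ is computed from $G$, a data-independent shared seed and private randomness. The expected time is*
$$O\big((d+L)(N+|E|)\big)+d\,(LR/\epsilon)^C\log^2(n/\delta)\qquad\text{in Setting A,}$$
$$(dLR/\epsilon)^C\log^2(n/\delta)\qquad\text{in Setting B.}$$

*Proof sketch.* By (4), a sampler for $\rho_{t+1}$ can draw a degree $k$ with probability $\gamma_k$, move to a random neighbor, and multiply $\tau_{t+1}$ by a tensor product of $k$ samplers for $\rho_t$. Since $\sum_kk\gamma_k=1$, the expected number of branches does not grow. However, $\tau$ raises the moment to some $1+a>1$, and $\sum_k\gamma_k(1+a)^k=\infty$.

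We therefore reduce the moment of each factor whenever $k>1/a$, and we draw these expensive degrees less often. This multiplies the cost by $1+O(\sqrt a)$. Lemma 4.2 allows us to keep $a=O(t^{-2})$ in layer $t$, so the total overhead is polynomial in $D$. We then pass to the tangent kernel by (3) and compress the tensors. The full proof is in Appendix D. ∎

**Corollary 5.3.** *There is an absolute constant $c>0$ such that the following holds whenever $d,LR,1/\epsilon\le n^c$. With probability $1-1/n$, we obtain a positive semidefinite matrix that approximates every entry of the GNTK matrix within a factor $1\pm\epsilon$. The expected time is $n^{2+o(1)}$ in Setting B, and $O((d+L)\sum_i(N+|E_i|))+n^{2+o(1)}$ in Setting A.*

*Proof.* Take $c=\min\{1/(3C),0.08\}$, embed all graphs, and form the Gram matrix in time $\mathcal T_{\rm mat}(n,m,n)$. ∎

For every sketch size, the bound in Theorem 4.1 is at least $n^2N^2LR$.

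### 5.2 Error analysis

We first need the norms that appear in (4).

**Lemma 5.4 (Norms).** *Given $t,u$ and $\eta\in(0,1)$, one can draw $\hat\sigma_t(u)\in[(2\pi)^{-1/2},1]$ with $\mathbb E|\hat\sigma_t(u)-\sigma_t(u)|\le\eta$ in expected time $d\cdot\mathrm{poly}(\beta D/\eta)$.*

**Lemma 5.5 (One step).** *Let $\zeta\in(0,1/2)$. Given $t\ge2$ and $u$, one can draw a node $U$ and a scalar $Y\ge0$ such that, for every $u'$,*
$$(1-\zeta)T_t(u,u')\le\mathbb E[Y\mathbf 1_{U=u'}]\le T_t(u,u'),\qquad \mathbb E[Y^3\mathbf 1_{U=u'}]\le\tau_t(u)^3Q_t(u,u').$$
*One can also draw $Y\in[0,\sqrt{2\pi}]$ with $1-\zeta\le\sigma_1(u)\,\mathbb EY\le1$. Both take expected time $d\cdot\mathrm{poly}(\beta D/\zeta)$.*

The next two lemmas control the moment. Both concern a sampler of cost $c$ whose kernel $\varrho$ satisfies $\varrho(u,u)\le1$ for all $u$.

**Lemma 5.6 (Purification).** *Suppose that the moment is at most $1+a$, where $a\ge0$. For every integer $r\ge1$ there is a sampler with the same kernel, moment at most $1+2a/r$, and cost at most $r^3(c+O(1))$.*

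**Lemma 5.7 (Activation).** *Suppose that the moment at $u$ is at most $1+x(u)$, where $0\le x(u)\le a\le1$ and $a>0$. Then there is a sampler with kernel $\kappa(\varrho)$, moment at most $1+x(u)+C_2a^{3/2}$, and cost at most $(1+C_2\sqrt a)(c+C_2)$. Here $C_2\ge1$ is an absolute constant. The construction uses $a$ but not $x$.*

**Lemma 5.8 (Hidden layers).** *For every $t\le D$ and $\zeta\in(0,1/2)$ there is a sampler of cost $\mathrm{poly}(\beta D)$ and moment $O(1)$ whose kernel $\tilde\rho_t$ satisfies $0\le\tilde\rho_t\le\rho_t\le\tilde\rho_t+O(D\zeta)$. The private draws of each gate take expected time $d\cdot\mathrm{poly}(\beta D/\zeta)$.*

These lemmas yield Theorem 5.2. In turn, that theorem gives the usual $n^{-1/2}$ rate of the exact kernel at every depth, with no condition on the labels or the spectrum.

**Theorem 5.9 (Generalization).** *Let $\ell(\cdot,y)$ be convex and $1$-Lipschitz, and let $L_{\mathcal D}(f)=\mathbb E_{(G,y)\sim\mathcal D}\,\ell(f(G),y)$. Suppose that $\mathsf K(G,G)\le S^2$ on the support of $\mathcal D$, and fix $B>0$. One pass of stochastic gradient descent over $n$ samples, using $\Psi$ with $\epsilon=\delta=1/(4n)$, gives a predictor $\hat f$ with*
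$$\mathbb E\,L_{\mathcal D}(\hat f)\le L_{\mathcal D}(f)+2BS/\sqrt n$$
*for every $f$ of norm at most $B$ in the reproducing kernel Hilbert space of $\mathsf K$.*

### 5.3 Lower bounds

**Theorem 5.10.** *Let $\epsilon\le10^{-6}$ and $n\ge2$. Consider algorithms that, with probability $2/3$, approximate all entries of the GNTK matrix within a factor $1\pm\epsilon$. The following hold in the worst case.*

1. *In Setting B with $d=2$ and $N\ge C'D^2/\epsilon^2$, where $C'$ is an absolute constant, the expected number of probes is $\Omega(nD^2/\epsilon^2)$.*
2. *With $c_u=1$, the expected number of probes is $\Omega(N^{1-1/(L+1)})$.*
3. *If $d\ge n$ and $\epsilon\ge n^{-1/2}$, a correct output has rank $\Omega(\epsilon^{-2}\log n/\log(1/\epsilon))$.*

## 6 Conclusion

A deep ReLU GNTK has a low-dimensional embedding that can be computed from a number of random walks polynomial in the depth. After linear preprocessing, or none under mean aggregation with unit features, the kernel matrix costs essentially its own size over a polynomial range of depths and accuracies. The exact exponents remain open. Our lower bound per graph is $D^2/\epsilon^2$, while our upper bound has much higher degree.

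# Appendix

Appendix A proves the lemmas of Section 4. Appendix B estimates the norms, and Appendix C builds the samplers. Appendix D proves the main theorem. Appendices E and F prove the generalization bound and the lower bounds.

## A Missing proofs for the GNTK formulas

**Proof of Lemma 4.2.** Since $\kappa\le1$, equation (2) gives $\sigma_{t+1}\le P_{t+1}\sigma_t$. Hence $\sigma_t\le1$, $\tau_t\ge1$ and $\bar K\le1$.

**Part 1.** The features are nonnegative, so $\rho_1\ge0$. If $\rho_t\ge\cos\alpha_t$, then (2) and the monotonicity of $\kappa$ give
$$M_{t+1}(u,v)\ge\cos\alpha_{t+1}\cdot(P_{t+1}\sigma_t)(u)\,(P_{t+1}\sigma_t)(v).\tag{5}$$
Thus $\rho_{t+1}\ge\cos\alpha_{t+1}$. By (1),
$$\frac{\alpha_t^2\sin\alpha_t}{3\pi}\le\cos\alpha_{t+1}-\cos\alpha_t\le(\alpha_t-\alpha_{t+1})\sin\alpha_t .$$
So $1/\alpha_{t+1}\ge1/\alpha_t+1/(3\pi)$, which gives the bound on $\alpha_t$.

**Part 2.** Since $\kappa(x)\ge x$, we have $M_{j+1}\ge P_{j+1}M_jP_{j+1}^\top$. Together with (5), this shows for $t>s$ that
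$$\sigma_t(u)^2\ge\cos\alpha_{s+1}\cdot\big((P_t\cdots P_{s+1}\sigma_s)(u)\big)^2.\tag{6}$$
Take $s=1$. As $\sigma_1^2\ge1/2$ and $\cos\alpha_2=1/\pi$, we get $\sigma_t^2\ge1/(2\pi)$.

In (3) we now have $V_0\ge0$, and $V_s\ge1/(2\pi^2)$ for $s\ge1$. By Part 1,
$$\prod_{t=s+1}^D\kappa'(\rho_t)\ge\prod_{t=s+1}^D\frac{t+2}{t+5}\ge(s/D)^3 .$$
The lower bound on $\bar K$ follows from $\sum_{s=1}^D(s/D)^3\ge D/4$.

**Part 3.** The upper bound on $\tau_t$ is (6) with $s=t-1$. Let $X=\prod_{j=s+1}^t\tau_j(u_j)$ along the $Q$-walk. Then $1\le X\le C_0$, where $C_0=\prod_{j\ge2}(\cos\alpha_j)^{-1/2}$ is finite by Part 1. For $t>s$, (6) gives
$$\mathbb EX=(T_t\cdots T_{s+1}\mathbf 1)(u)=\frac{(P_t\cdots P_{s+1}\sigma_s)(u)}{\sigma_t(u)}\le(\cos\alpha_{s+1})^{-1/2}=1+O(s^{-2}).$$
Finally, $X^3-1\le3C_0^2(X-1)$. ∎

**Proof of Lemma 4.3.** In Setting A, compute all $\bar h_u$ and put $w_1(u)=\|\bar h_u\|$ and $Z_u=z_u$. The vectors $w_t$ and the number $W_G$ take $L-1$ sparse matrix-vector products. Alias tables for the start distribution and for the rows of the nontrivial $P_t$ take time $O(L(N+|E|))$. Each step of a walk then takes constant time.

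In Setting B, nonnegativity gives $\|\bar h_u\|\ge\|\bar h_u\|_1/\sqrt d\ge1/\sqrt d$. Let $A_u$ be the average of the features of $d$ independent uniform nodes of $\mathcal N(u)\cup\{u\}$, and define $w_1(u)=\mathbb E\|A_u\|$. This choice is admissible, because
$$\|\bar h_u\|^2\le w_1(u)^2\le\|\bar h_u\|^2+1/d\le2\|\bar h_u\|^2.$$
We can flip a coin of bias exactly $w_1(u)$: draw $A_u$ and declare heads with probability $\|A_u\|\le1$. Let $J$ be the number of flips up to the first head, and let $u'$ be an independent uniform node of $\mathcal N(u)\cup\{u\}$. Then $Z_u=Jh_{u'}$ has mean $z_u$, and $\mathbb E\|Z_u\|^3\le6d^{3/2}\le\beta^3$.

To draw a walk from $(t,u)$, follow the stochastic matrices $B_t,\dots,B_2$ and flip the coin of the last node. Repeat until it shows heads. A trial succeeds with probability $w_t(u)\ge d^{-1/2}$. The accepted path has probability
$$\frac{w_1(u_1)}{w_t(u)}\prod_sB_s(u_s,u_{s-1})=\prod_sP_s(u_s,u_{s-1}).$$
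Starting each trial at a fresh uniform node in layer $D$ gives a walk in $G$. Such a trial succeeds with probability $W_G$ divided by the number of nodes. By the Chernoff bound, $O(\sqrt d\,\epsilon^{-2}\log(1/\delta))$ trials suffice to estimate $W_G$. ∎

## B Estimating the norms

**Proof of Lemma 5.4.**

**The nonlinear part is small.** Let $g(x)=\kappa(x)-x$. We have $g(1)=0$ and $g'(x)=-\arccos(x)/\pi$. So $|g|$ and $|g'|$ are at most $3/s$ on $[\cos\alpha_s,1]$.

Define $\Gamma_s:\mathbb R^3\to\mathbb R$ as follows. Given $(x,y,x')$, clip $x$ and $x'$ to $[1/(2\pi),1]$ and clip $y$ to $[0,1]$. Put $q=\sqrt{xx'}$, clip $y/q$ to $[\cos\alpha_s,1]$, apply $g$, and multiply by $q$. For an absolute constant $\Lambda$, the function $\Gamma_s$ is bounded by $\Lambda/s$ and is $\Lambda/(3s)$-Lipschitz in the $\ell_1$ norm.

Let $F_s(u,v)=\Gamma_s(M_s(u,u),M_s(u,v),M_s(v,v))$. By Lemma 4.2, no clipping occurs at these arguments. Unrolling (2) along independent walks from $(t,u)$ and $(t,v)$ therefore gives
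$$M_t(u,v)=\mathbb E\langle z_{u_1},z_{v_1}\rangle+\sum_{s=1}^{t-1}\mathbb EF_s(u_s,v_s).\tag{7}$$

**The estimator.** We solve (7) by a multilevel Picard iteration in the manner of [HJK+20]. Every call below uses fresh randomness. Put $\hat F_s^0=0$, and for $k\ge1$ put
$$\hat F^k_s(u,v)=\Gamma_s\big(\hat M_s^k(u,u),\hat M_s^k(u,v),\hat M_s^k(v,v)\big).$$
Define $\hat M^k_t(u,v)=\sum_{j=0}^{k-1}\bar X_j$, where $\bar X_j$ is the average of $4^{k-j}$ independent copies of a variable $X_j$. Each copy draws its own pair of independent walks and returns
$$X_0=\langle Z_{u_1},Z_{v_1}\rangle,\qquad X_j=\sum_{s=1}^{t-1}s\,\xi_s\big(\hat F^j_s(u_s,v_s)-\hat F_s^{j-1}(u_s,v_s)\big)\quad(j\ge1).$$
The two vectors in $X_0$ are drawn independently. The $\xi_s$ are independent Bernoulli variables of mean $1/s$, and terms with $\xi_s=0$ are not computed.

**Error.** Let $e_k(t)=\sup_{u,v}\|\hat M_t^k(u,v)-M_t(u,v)\|_{L^2}$ for $k\ge1$, and let $e_0=1$. Then $\|\hat F_s^k-F_s\|_{L^2}\le\Lambda e_k(s)/s$ for all $k\ge0$. We show by induction on $k$ that
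$$e_k(t)\le2\beta^2(3/4)^kt^\lambda$$
for a large absolute constant $\lambda\ge72$. We repeatedly use $\sum_{s<t}s^{\lambda-1}\le t^\lambda/\lambda$.

The means of the $X_j$ telescope. By (7), the bias of $\hat M^k_t$ is at most
$$\Lambda\sum_{s<t}\frac{e_{k-1}(s)}s\le\frac{3\Lambda}\lambda\beta^2(3/4)^kt^\lambda .$$
For $1\le j<k$ put $b_s=e_j(s)+e_{j-1}(s)\le5\beta^2(3/4)^js^\lambda$. Averaging over the $\xi_s$ and using Cauchy–Schwarz on the cross terms,
$$\mathbb EX_j^2\le\Lambda^2\sum_{s<t}\frac{b_s^2}s+\Lambda^2\Big(\sum_{s<t}\frac{b_s}s\Big)^2\le\frac{25\Lambda^2}{\lambda}\beta^4(3/4)^{2j}t^{2\lambda}.$$
Also $\|X_0\|_{L^2}\le\beta^2$. The standard deviation of $\bar X_j$ is at most $2^{j-k}\|X_j\|_{L^2}$, and $\sum_{j<k}2^{j-k}(3/4)^j\le2(3/4)^k$. Hence
$$e_k(t)\le\beta^2(3/4)^kt^\lambda\big(1+3\Lambda/\lambda+10\Lambda/\sqrt\lambda\big).$$
This closes the induction when $\lambda$ is large.

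**Time.** Let $n_k(t)$ be the expected number of pairs of walks drawn, with $n_0=0$. Then
$$n_k(t)\le4^k+\sum_{j=1}^{k-1}4^{k-j}\Big(1+\sum_{s<t}\frac3s\big(n_j(s)+n_{j-1}(s)\big)\Big).$$
If $n_j(s)\le2\cdot5^js^\lambda$ for $j<k$, the right side is at most $5^kt^\lambda(4/3+48/\lambda)\le2\cdot5^kt^\lambda$. So this bound holds for all $k$.

Take $k=O(\log(2\beta D/\eta))$, clip $\hat M_t^k(u,u)$ to $[1/(2\pi),1]$, and return its square root. ∎

**Proof of Lemma 5.5.** Use Lemma 5.4 with accuracy $\eta$, drawing every estimate afresh. To obtain $U$, repeatedly draw $u'\sim P_t(u,\cdot)$ and accept it with probability $\hat\sigma_{t-1}(u')$. This takes $O(1)$ rounds in expectation, and $\Pr[U=u']=(1\pm O(\eta))Q_t(u,u')$.

Independently, average $\lceil\eta^{-2}\rceil$ values $\hat\sigma_{t-1}(u')$ at independent nodes $u'\sim P_t(u,\cdot)$, and divide by $\hat\sigma_t(u)$. The result $\hat\tau$ lies between two positive absolute constants, and $\mathbb E|\hat\tau-\tau_t(u)|=O(\eta)$. So $\mathbb E\hat\tau^j=(1\pm O(\eta))\tau_t(u)^j$ for $j=1,3$.

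Put $Y=(1-\zeta/2)\hat\tau$, and let $\eta$ be a small constant multiple of $\zeta$. For the second claim, put $Y=(1-\zeta/2)/\hat\sigma_1(u)$. ∎

## C Missing proofs for the samplers

**Proof of Lemma 5.6.** Draw $r^2$ independent seeds. For each seed, average $r$ evaluations. Output the direct sum of the $r^2$ averages, divided by $r$. The kernel is unchanged, and the cost is as stated.

The squared norm of the output is the mean $\bar X$ of $r^2$ independent copies of $X$, the squared norm of one average. By convexity, $\mathbb EX^{3/2}\le1+a$. Moreover,
$$\mu:=\mathbb EX=\Big(1-\frac1r\Big)\varrho(u,u)+\frac1r\mathbb E\|\hat f_\omega(u)\|^2\le1-\frac1r+\frac{(1+a)^{2/3}}r .$$
Convexity again gives $\mu^{3/2}\le1+a/r$.

For a random variable $Y\ge0$, the function $y\mapsto\mathbb E(y+Y)^{3/2}-(y+\mathbb EY)^{3/2}$ is nonincreasing on $y\ge0$. Indeed, its derivative is nonpositive by concavity of the square root. Replace the summands $X_i/r^2$ of $\bar X$ by their means, one at a time. Conditioning on the other summands, we see that each replacement lowers the $3/2$-moment by at most $r^{-3}(\mathbb EX^{3/2}-\mu^{3/2})$. Therefore
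$$\mathbb E\bar X^{3/2}\le\Big(1-\frac1r\Big)\mu^{3/2}+\frac1r\mathbb EX^{3/2}\le1+\frac{2a}r.\qquad∎$$

**Proof of Lemma 5.7.** Put
$$r_k=\max\{1,\lceil ak\rceil\},\qquad q_k=\gamma_k\,r_k^{-11/4}.$$
The seed selects a degree $k$ with probability $q_k$. With the remaining probability, the output is $0$. Given $k$, take $k$ independent copies of the sampler, and purify each with parameter $r_k$ if $k>1/a$. Output their tensor product multiplied by $\sqrt{\gamma_k/q_k}$. The empty product is the scalar $1$.

**Kernel.** The kernel is $\sum_k\gamma_k\varrho^k=\kappa(\varrho)$.

**Moment.** For $k\le1/a$ we have $q_k=\gamma_k$ and $(1+x(u))^k\le1+kx(u)+k^2a^2$. These degrees contribute at most
$$1+x(u)+a^2\sum_{k\le1/a}\gamma_kk^2=1+x(u)+O(a^{3/2}).$$
For $k>1/a$, each factor has moment at most $1+2/k$, and $r_k\le2ak$. These degrees contribute at most
$$e^2\sum_{k>1/a}\gamma_kr_k^{11/8}=O\Big(a^{11/8}\sum_{k>1/a}k^{-9/8}\Big)=O(a^{3/2}).$$

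**Cost.** The expected number of evaluations of the given sampler is
$$\sum_kq_k\,k\,r_k^3=\sum_kk\gamma_kr_k^{1/4}\le1+O\Big(a^{1/4}\sum_{k>1/a}k^{-5/4}\Big)=1+O(\sqrt a).$$
There are $O(1)$ further gates per such evaluation, and $O(1)$ at the root. ∎

**Proof of Lemma 5.8.**

**Construction.** In layer 1, return $YZ_u$, where $Y$ comes from the second part of Lemma 5.5 and is independent of $Z_u$. To pass from layer $t$ to layer $t+1$, first apply Lemma 5.7. Then, on argument $u$, draw $(U,Y)$ privately by Lemma 5.5 and return $Y$ times the value at $U$. We also insert purifications, as specified below. They do not change the kernels.

**Kernel.** We have $(1-\zeta)^2\rho_1\le\tilde\rho_1\le\rho_1$. Further, $\tilde\rho_{t+1}=\tilde T\kappa(\tilde\rho_t)\tilde T^\top$ for a matrix $\tilde T$ with $(1-\zeta)T_{t+1}\le\tilde T\le T_{t+1}$. By (4) and monotonicity, $0\le\tilde\rho_t\le\rho_t$ for all $t$. In particular $\tilde\rho_t(u,u)\le1$, as Lemmas 5.6 and 5.7 require.

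Let $\Delta_t$ be the largest entry of $\rho_t-\tilde\rho_t$. The function $\kappa$ is $1$-Lipschitz, and the row sums of $T_{t+1}$ are the values of $\tau_{t+1}$. Hence $\Delta_{t+1}\le2\zeta+\Delta_t/\cos\alpha_{t+1}$. This gives $\Delta_t\le2C_0^2t\zeta$, with $C_0$ as in Appendix A.

**Moment.** Put $\nu=(4C_2)^{-2}$ and $\nu'=\sqrt{\nu/(4C_1)}$. Split the layers into consecutive blocks. The block that starts at layer $s$ has length $\ell$ and uses Lemma 5.7 with parameter $a$, where
$$\ell=\max\{1,\lfloor\nu's\rfloor\},\qquad a=\nu/\ell^2 .$$
We maintain that the moment in layer $s$ is at most $1+a/4$. For $s=1$, one purification with $r=O(\beta^3)$ achieves this.

We claim that for $0\le i\le\ell$, the moment at $u$ in layer $s+i$ is at most
$$\Pi_{s,s+i}(u)\,\big(1+a/4+iC_2a^{3/2}\big).\tag{8}$$
The bracket is at most $1+a/2$, because $\ell C_2\sqrt a=1/4$.

For $i<\ell$, the quantity (8) is at most $1+a$. This is clear for $i=0$. If $1\le i<\ell$, then $\ell\le\nu's$, so Lemma 4.2 gives $\Pi_{s,s+i}\le1+C_1/s^2\le1+a/4$, and $(1+a/4)(1+a/2)\le1+a$.

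Thus, if (8) is valid for some $i<\ell$, Lemma 5.7 applies and adds at most $C_2a^{3/2}\le\Pi_{s,s+i}(u)\,C_2a^{3/2}$. The bound for $i+1$ then follows from Lemma 5.5 and the identity $\Pi_{s,t+1}=\tau_{t+1}^3\odot(Q_{t+1}\Pi_{s,t})$. This proves the claim.

Since $\ell\le s$, the moment in layer $s+\ell$ is $1+O(\ell^{-2})$. The next block has length at most $4\ell$. So one purification with an absolute constant $r$ restores the invariant.

**Cost.** Within a block, $(1+C_2\sqrt a)^\ell\le e^{1/4}$. A block and its purification therefore turn cost $c$ into $O(c+\ell)$. Since $\ell\ge\nu's/2$, there are $O(\log(2D))$ blocks up to layer $D$. The total cost is $\mathrm{poly}(\beta D)$. ∎

## D Running time and accuracy of the embedding

**Proof of Theorem 5.2.** By Lemma 4.2, $\bar K$ lies between two positive absolute constants. So it suffices to embed $\bar K$ with additive error $O(\epsilon)$. We then multiply the vector of $G$ by $\sqrt{D+1}$ and by the estimate of $W_G$ from Lemma 4.3, taken with failure probability $\delta/(3n)$, and rescale $\epsilon$.

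**A sampler for graphs.** The coefficients of $\kappa$ and those of $\kappa'$ both form probability distributions. The seed first draws $s$ uniformly from $\{0,\dots,D\}$. It then draws independent degrees $k_1,\dots,k_D$:

- $k_t=0$ for $t<s$;
- $k_s$ follows the coefficients of $\kappa$, if $s\ge1$;
- $k_t$ follows the coefficients of $\kappa'$ for $t>s$.

If $s=0$, it increases $k_1$ by one. With $s'=\max\{s,1\}$, equation (3) says that
$$\bar K(G,H)=\mathbb E\Big[\sigma_{s'}(u_{s'})\,\sigma_{s'}(v_{s'})\prod_{t=1}^D\rho_t(u_t,v_t)^{k_t}\Big].$$

Let $k_*=\lceil D^3/\epsilon^2\rceil$. Since $\Pr[k_t>x]=O(x^{-1/2})$, we have $\sum_tk_t>k_*$ with probability $O(\epsilon)$. In that case the output is $0$.

Otherwise, for each $t$ take $k_t$ independent samplers for layer $t$ from Lemma 5.8, with $\zeta=\epsilon/(Dk_*)$. Purify them to moment at most $1+1/k_*$. On input $G$, privately draw a walk in $G$ and evaluate the layer-$t$ samplers at $u_t$. Return the tensor product of all these values, multiplied by an estimate $\hat\sigma_{s'}(u_{s'})$ of accuracy $\epsilon$.

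This sampler has moment at most $e$. Its kernel differs from $\bar K$ by $O(\epsilon+k_*D\zeta)=O(\epsilon)$.

Let $g(G)$ be the average of $\lceil1/\epsilon\rceil$ evaluations with the same seed. Private noise adds only $O(\epsilon)$ to $\mathbb E\|g(G)\|^2$. Hence, for all $i,j$, including $i=j$,
$$\mathbb E\langle g(G_i),g(G_j)\rangle=\bar K(G_i,G_j)\pm O(\epsilon),\qquad \mathbb E\|g(G_i)\|^3=O(1).\tag{9}$$
The cost of $g$ is at most some $c_*=\mathrm{poly}(\beta D/\epsilon)$.

By Hölder's inequality, (9) survives if we set each vector to zero on an event of probability $O(\epsilon^3)$. We do so whenever the size of the seed exceeds $m_0=\lceil c_*/\epsilon^3\rceil$.

**Compressing the tensors.** Following [AKK+20], we attach to each gate a linear map $S$ from its space to $\mathbb R^{m_0}$. Below, $A$ denotes a fresh matrix with $m_0$ rows and independent $\mathcal N(0,1/m_0)$ entries, which becomes part of the shared seed.

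- At a leaf, $S=A$.
- At a binary gate whose children have maps $S'$ and $S''$, we put $S=A(S'\otimes S'')$ or $S=A(S'\oplus S'')$, according to the gate.
- Every other gate inherits the map of its child.

By linearity, $Sg(G)$ can be evaluated gate by gate on vectors in $\mathbb R^{m_0}$. Including the private draws, this takes expected time $d\cdot\mathrm{poly}(\beta D/\epsilon)$.

Up to reordering coordinates, the root map is a product of at most $m_0$ independent maps of the form $(A\otimes I)\oplus I$. Each of them preserves inner products in expectation. Each also multiplies the fourth moment of the norm by at most $1+2/m_0$. This follows from $\mathbb E\|Ax\|^4=(1+2/m_0)\|x\|^4$ and Minkowski's inequality, applied to the squared norms of the blocks. So $\mathbb E\|Sx\|^4\le e^2\|x\|^4$ for every fixed $x$, and (9) holds for $Sg$ as well.

**Concentration.** Replace $Sg(G)$ by zero if its norm exceeds $1/\epsilon$. This has probability $O(\epsilon^3)$, so (9) still holds, and all inner products are now bounded by $\epsilon^{-2}$.

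Concatenate $J=O(\epsilon^{-6}\log(n/\delta))$ independent copies of the whole construction, scaled by $J^{-1/2}$. By Hoeffding's inequality, with probability $1-\delta/3$ all inner products are within $O(\epsilon)$ of $\bar K$. In particular, all norms are $O(1)$.

Finally, apply a shared Gaussian Johnson–Lindenstrauss matrix with $m=O(\epsilon^{-2}\log(n/\delta))$ rows. With probability $1-\delta/3$, it changes every inner product by $O(\epsilon)$.

After preprocessing, the expected time per graph is $d\cdot\mathrm{poly}(\beta D/\epsilon)\log^2(n/\delta)$, including the generation of the seed. Substituting the value of $\beta$ gives both bounds. ∎

## E Generalization bound of approximate GNTK

**Proof of Theorem 5.9.** Replace $\Psi(G)$ by zero if $\|\Psi(G)\|^2>2S^2$. This never happens on the success event of Theorem 5.2. Every entry then has expected absolute error at most $(\epsilon+3\delta)S^2=S^2/n$.

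Let $\eta=B/(S\sqrt n)$ and $x_1=0$. Put $\hat y_i=\langle x_i,\Psi(G_i)\rangle$ and $x_{i+1}=x_i-\eta g_i\Psi(G_i)$, where $g_i\in[-1,1]$ is a subgradient of $\ell(\cdot,y_i)$ at $\hat y_i$.

Compare these iterates with $f_i=-\eta\sum_{j<i}g_j\mathsf K(G_j,\cdot)$. The entrywise bound gives $\mathbb E|\hat y_i-f_i(G_i)|\le\eta S^2=BS/\sqrt n$. Expanding $\|f_{i+1}-f\|^2$ in the reproducing kernel Hilbert space and summing over $i$,
$$\sum_{i=1}^ng_i\big(f_i(G_i)-f(G_i)\big)\le\frac{B^2}{2\eta}+\frac{n\eta S^2}2=BS\sqrt n .$$
By convexity, $\ell(\hat y_i,y_i)-\ell(f(G_i),y_i)\le g_i(\hat y_i-f(G_i))$. Hence
$$\frac1n\sum_i\mathbb E\,\ell(\hat y_i,y_i)\le L_{\mathcal D}(f)+2BS/\sqrt n .$$
Given the seed, the pairs $(\Psi(G_i),y_i)$ are i.i.d., and $x_i$ depends only on the earlier pairs. Jensen's inequality now proves the claim for $\hat f(G)=\langle\frac1n\sum_ix_i,\Psi(G)\rangle$. ∎

## F Lower bounds

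**Proof of Theorem 5.10.** For $\theta\in[0,\pi/2]$, let $\theta_1=\theta$ and $\theta_{t+1}=\arccos\kappa(\cos\theta_t)$. Define
$$k(\theta)=\frac1{D+1}\sum_{s=0}^D\cos\theta_{s+1}\prod_{t=s+1}^D(1-\theta_t/\pi).$$
This function is nonincreasing.

Suppose that $D\theta\le1$ and $t\le D+1$. By (1), we have $\theta_t\le\theta$ and
$$\theta_t^2/2\ge1-\cos\theta_t\ge1-\cos\theta-D\theta^3/(3\pi)\ge\theta^2/8 .$$
So $\theta_t\ge\theta/2$. Using $(1-y)^i\le1-iy/2$ for $0\le iy\le1$, we get
$$(1-D\theta/\pi)\cos\theta\le k(\theta)\le1-D\theta/(8\pi).\tag{10}$$

**Part 1.** Let $H$ be a single node with feature $(1,1)/\sqrt2$. Let $G$ be the complete graph on $N$ nodes, where a fraction $(1+x)/2$ of the nodes have feature $(1,0)$ and the rest have $(0,1)$. With $\theta=\arctan|x|$, equation (3) gives
$$\mathsf K(G,H)=(D+1)N\varphi/\sqrt2,\qquad\varphi=k(\theta)/\cos\theta .$$
If $D\theta\le1$ and $\theta\le1/200$, then (10) and $1/\cos\theta\le1+\theta^2$ give $1-D\theta/\pi\le\varphi\le1-D\theta/30$.

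Let $p=400\epsilon/D$. Draw the features independently, with $\mathbb Ex=0$ or $\mathbb Ex=p$ according to a uniform hidden bit. If $C'$ is large, then $|x-\mathbb Ex|\le\epsilon/D$ with probability $0.99$. On this event, $\varphi\ge1-\epsilon$ in the first case. In the second case $\theta\in[p/2,2p]$, so $\varphi\le1-6\epsilon$. A $(1\pm\epsilon)$-approximation of $\mathsf K(G,H)$ therefore reveals the bit.

Give the algorithm $H$ and $n-1$ independent copies of $G$. If it makes $q$ probes in expectation, then some copy receives at most $q/(n-1)$ in expectation. Simulate the other graphs, and stop after $100q/(n-1)$ probes to that copy. This distinguishes a fair coin from a coin of bias $(1+p)/2$ with probability at least $0.64$. By Pinsker's inequality, that requires $\Omega(p^{-2})$ flips. Hence $q=\Omega(nD^2/\epsilon^2)$.

**Part 2.** Let $d=1$, let all features be $1$, and let $H$ be a single node. Then $\mathsf K(G,H)=(D+1)\mathbf 1^\top(A_G+I)^L\mathbf 1$, where $A_G$ is the adjacency matrix of $G$. This equals $(D+1)N$ for the edgeless graph. It at least doubles if we plant a clique on $j=\lceil(2N)^{1/(L+1)}\rceil$ random nodes. The two inputs give identical answers until a node of the clique is probed, which takes $\Omega(N/j)$ probes.

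**Part 3.** Take $n$ single-node graphs with orthonormal features. Their kernel matrix divided by $D+1$ equals $(1-b)I+b\mathbf 1\mathbf 1^\top$, where $b=k(\pi/2)\le k(1/D)\le1-1/(8\pi)$ by (10).

Divide a correct output by $D+1$, subtract $b\mathbf 1\mathbf 1^\top$, and rescale the rows. The rank grows by at most one. The resulting matrix has unit diagonal, and its off-diagonal entries are at most $30\epsilon$ in absolute value. Alon [Alo03] proved that an $n\times n$ real matrix with unit diagonal and off-diagonal entries bounded by $\epsilon'\in[n^{-1/2},1/2)$ has rank $\Omega(\log n/(\epsilon'^2\log(1/\epsilon')))$. Applying this with $\epsilon'=30\epsilon$ completes the proof. ∎
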